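# A RUNGE PHENOMENON FOR THE GRADIENT METHOD WITH POLYNOMIAL CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

El-Attar accelerated steepest descent by corrections from an $n$-dimensional subspace. He tested the method on a first-kind equation with kernel $1/(1+(t-\xi)^2)$ and solution $2|\xi|$, using five Chebyshev polynomials. We ask what happens when more polynomials are used. With exact data, the $L^2$ error in this example grows like $(1.141\ldots)^{n+o(n)}$. The growth survives any subexponential number of gradient steps, and exponentially many steps remove it. For this solution the same holds, with explicit exponents, for every even integrable convolution kernel whose Fourier transform is positive and decays at a definite exponential rate. For these kernels we also find the divergence rate of the initial Ritz approximations for an arbitrary solution. They grow exponentially along a subsequence whenever the solution fails to be analytic at an interior point.

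## 1. INTRODUCTION

Steepest descent can be accelerated by adding to each step a correction from a fixed finite-dimensional subspace. El-Attar [1] studied this method in Hilbert space. Earlier forms of the idea are the variational-gradient method [2] and deflated conjugate gradients [3]. We apply it to the equation

$$(Ax)(t)=\int_{-1}^{1}\kappa(t-\xi)\,x(\xi)\,d\xi=f(t)\tag{1}$$

in the real space $H=L^2(-1,1)$, with exact data $f=Ax^*$. Throughout, $\kappa$ is real, even and integrable on the line, and its Fourier transform satisfies

$$\hat\kappa(\omega)>0\ \ \text{for all real }\omega,\qquad \lim_{|\omega|\to\infty}\frac{\log\hat\kappa(\omega)}{|\omega|}=-2b,\quad 0<b<\infty .\tag{2}$$

The energy norm is given by $\|u\|_A^2=(Au,u)=\frac1{2\pi}\int\hat\kappa\,|\hat u|^2d\omega$. Let $H_n$ be the space of polynomials of degree less than $n$, and let $P$ and $Q$ be the orthogonal projectors onto $H_n$ and $H\ominus H_n$. Let $Z_nu$ be $u$ minus its best approximation from $H_n$ in the energy norm. The method of [1] reads:

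i) Start from the Ritz approximation $x_0=x^*-Z_nx^*$.

ii) For $k=1,2,\dots$, until $d_k=0$, put

$$d_k=f-Ax_{k-1},\qquad \tau_k=\frac{(d_k,d_k)}{(Ad_k,Z_nd_k)},\qquad x_k=x_{k-1}+\tau_kZ_nd_k.\tag{3}$$

The convergence theorem of [1] needs a positive lower bound for $A$, and its convergence factor can only improve when the subspace is enlarged. The first example of [1], however, is (1) with $\kappa(t)=1/(1+t^2)$ and $x^*=2|\xi|$, where $A$ is compact. The errors reported for $n=5$ are small. Does a larger $n$ make them smaller still?

For ill-posed problems, Ramlau, Soodhalter and Hutterer [4] proved regularization results for augmented methods with a fixed subspace. For growing subspaces, Seidman [5] showed that least-squares projection can diverge with exact data, and Spies and Temperini [6] showed that the divergence can be arbitrarily fast. Both use operators constructed for the purpose. General convergence criteria, equivalent to uniform boundedness of the projectors, are surveyed and extended in [7]. Exponential instability of polynomial reconstruction from finitely many samples is treated in [8, 9]. For kernels of type (2), Widom [10] found the asymptotics of the eigenvalues. We know of no earlier divergence rate for the polynomial Ritz method with these kernels, nor of an estimate of the gradient steps needed to overcome it.

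In this paper we obtain both, in terms of explicit constants $0<g_0<g_1$ depending only on $b$. Theorem 1 gives $\|Z_n\|^{1/n}\to e^{g_1-g_0}$. Theorem 2 gives the rate of the Ritz approximations for every solution. Theorem 3 shows, for a class of solutions containing $2|\xi|$, that $e^{\Theta(n)}$ gradient steps are necessary and sufficient to remove the blow-up.

## 2. THE METHOD IN THE COMPLEX PLANE

Put

$$D_n(u)=\|Z_nu\|_A=\min_{p\in H_n}\|u-p\|_A,\qquad W_n=AZ_n,\qquad \eta_n=\|W_n\|.$$

The operator $W_n$ is selfadjoint, its kernel is $H_n$, and $(W_nu,u)=D_n(u)^2$. Below, $C$ denotes constants independent of $n$ and $u$, and the terms $o(n)$ are uniform in the points and functions being estimated.

Let $L_j$ be the Legendre polynomials, with $L_j(1)=1$. To $u=\sum u_jL_j$ we attach, as in Nehari [11], the function $\tilde u(\zeta)=\sum u_j\zeta^j$, analytic in the unit disc $\mathbb D$. Thus $H_n$ corresponds to the polynomials in $\zeta$ of degree less than $n$. For $\beta>0$ let

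$$K_\beta=\{\zeta:\ (1-|\zeta|^2)\,|\operatorname{Im}\zeta|\ge 2\beta|\zeta|^2\}.$$

This is a filled figure eight, star-shaped about $0$ and symmetric in both axes. Under $z=(\zeta+1/\zeta)/2$, the set $K_\beta\setminus\{0\}$ corresponds to $|\operatorname{Im}z|\ge\beta$.

**Lemma 1:** For real or complex $u\in L^2(-1,1)$, with $dS$ the element of area,

$$\|u\|^2=\frac1\pi\iint_{\mathbb D}|\tilde u|^2\frac{dS}{|\zeta|},\qquad \frac1{2\pi}\int_{\mathbb R}e^{-2\beta|\omega|}|\hat u|^2d\omega=\frac1\pi\iint_{K_\beta}|\tilde u|^2\frac{dS}{|\zeta|}.$$

**Proof:** Both sides of the first identity equal $\sum|u_j|^2/(j+\frac12)$. The generating function of $(2j+1)L_j$ gives

$$\tilde u(\zeta)=\frac{1-\zeta^2}{2}\int_{-1}^1\frac{u(\xi)\,d\xi}{(1-2\xi\zeta+\zeta^2)^{3/2}}.\tag{4}$$

Let $F(z)=\int u(\xi)(z-\xi)^{-3/2}d\xi$ in each half-plane. Since $1-2\xi\zeta+\zeta^2=2\zeta(z-\xi)$, we have

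$$|\tilde u|^2/|\zeta|=\tfrac18|F(z)|^2\,|dz/d\zeta|^2 .$$

For $\operatorname{Im}z>0$, the function $F$ equals $\frac2{\sqrt\pi}\int_0^\infty\omega^{1/2}e^{i\omega z}\hat u(\omega)\,d\omega$ up to a constant of modulus one. Plancherel's theorem on horizontal lines yields

$$\iint_{\operatorname{Im}z>\beta}|F|^2dS=4\int_0^\infty e^{-2\beta\omega}|\hat u|^2d\omega .$$

The lower half-plane supplies the negative frequencies in the same way. ∎

Write $K=K_b$ and $R_0=\max_K|\zeta|<1$. By (2), $\hat\kappa$ lies between constant multiples of $e^{-2(b\pm\varepsilon)|\omega|}$ for every small $\varepsilon>0$. Lemma 1 and the mean value inequality therefore give

$$\max_{|\zeta|\le R}|\tilde u|\le C\|u\|,\qquad \|u\|\le\sqrt2\,\sup_{\mathbb D}|\tilde u|,\tag{5}$$

$$\max_{K'}|\tilde u|\le C\|u\|_A,\qquad \|u\|_A\le C\sup_{O}|\tilde u|.\tag{6}$$

Here $R<1$, $K'$ is any compact subset of the interior of $K$, and $O\subset\mathbb D$ is any neighbourhood of $K$. Thus the energy sees only the figure eight, while the $L^2$ norm sees the whole disc.

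Let $\Phi$ map the exterior of $K$ conformally onto the exterior of $\mathbb D$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Green function $G=\log|\Phi|$, extended by zero on $K$, is continuous and symmetric in both axes. It is nondecreasing along rays from $0$, because $G(\lambda\zeta)$ is the Green function of $K/\lambda\supset K$ for $0<\lambda<1$. Define

$$g_0=G(i),\qquad g_1=G(1),\qquad m(r)=\min_{|\zeta|=e^r}G(\zeta).$$

**Lemma 2:** The function $G(e^{i\theta})$ decreases strictly from $g_1$ to $g_0>0$ on $[0,\pi/2]$, and

$$\frac{\cosh g_1}{\sinh^2g_1}+\log\coth\frac{g_1}2=\frac{\pi}{2b},\qquad \frac{\sinh g_0}{\operatorname{arccot}(\sinh g_0)}=\sinh^2g_1.\tag{7}$$

Moreover, $m(r)=g_0+\mu r+o(r)$ as $r\to0$, for some $\mu>0$.

**Proof:** Consider the part of the open first quadrant outside $K$. The variable $z$ maps it onto the polygon

$$\{\operatorname{Re}z>0,\ \operatorname{Im}z>-b\}\setminus[1,\infty).$$

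The variable $s=\cosh w$, where $w=\log\Phi$, maps it onto the first quadrant. The corner $-ib$, the end of the channel under the slit, the tip $1$, and the remaining vertex at infinity correspond to $s=0,\ 1,\ \cosh g_1,\ \infty$.

Put $h=\sinh g_1$. The Schwarz–Christoffel formula in the variable $s^2$ shows that $dz/ds$ is a positive multiple of $1-h^2/(s^2-1)$. Since the channel has width $b$ and the axes are preserved,

$$z=\frac b\pi\Big(\frac{2s}{h^2}+\log\frac{s+1}{s-1}\Big).$$

(This map also occurs in random matrix theory [12].) The equations (7) state that $z=1$ at $s=\cosh g_1$ and that $z=0$ at $s=i\sinh g_0$.

Now let $\zeta=e^{i\theta}$ with $0<\theta<\pi/2$, so that $z=\cos\theta$ is real. Let $\alpha=-\arg\frac{s+1}{s-1}\in(0,\pi)$. Then $\alpha=2\operatorname{Im}s/h^2$, while $\sin\alpha=2\operatorname{Im}s/|s^2-1|$. Hence $h^2/|\sinh w|^2=\sin\alpha/\alpha<1$, and

$$\operatorname{Re}\frac{dz}{dw}=\frac{2b}{\pi h^2}\,\operatorname{Re}(\sinh w)\Big(1-\frac{h^2}{|\sinh w|^2}\Big)>0 .$$

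So $\operatorname{Re}(dw/dz)>0$, which means that $G=\operatorname{Re}w$ increases strictly with $\cos\theta$.

Finally, $G$ is smooth near the unit circle, and its minimum on that circle is attained only at $\pm i$. The radial derivative has the same value $\mu$ at both points, which gives the expansion of $m$. If $\nu$ is the equilibrium measure of $K$, then $\mu=\int\operatorname{Re}\frac{i}{i-t}\,d\nu(t)>0$, since $|t|<1$ on $K$. ∎

The sets $\Omega_g=\{G<g\}$ are star-shaped, and $\Omega_{g_0}\subset\mathbb D\subset\Omega_{g_1}$. The next lemma adapts two classical estimates [13, 14].

**Lemma 3:**

(a) For each $\varepsilon>0$ there is a compact $K'$ in the interior of $K$ such that every polynomial $q$ of degree at most $n$ satisfies $|q|\le e^{n(G+\varepsilon)}\max_{K'}|q|$ in the whole plane.

(b) Let $\Gamma$ be a fixed circle or level curve of $G$ surrounding $K$. If $\tilde u$ extends analytically to $\Gamma$ and its interior, then

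$$D_n(u)\le e^{o(n)}\max_\Gamma\big(|\tilde u|\,e^{-nG}\big).$$

**Proof:** (a) The Bernstein–Walsh inequality states that $|q|\le e^{nG_E}\max_E|q|$ for a continuum $E$ with Green function $G_E$. Fix a small $\delta>0$. For $\zeta\in K$ with $|\zeta|\ge\delta$, apply it to the segment $E=[\delta,1-\delta]\zeta$. For $|\zeta|<\delta$, use $E=i[\delta,R_0/2]$. In both cases $G_E(\zeta)=O(\sqrt\delta)$. The union $K'$ of these segments is a compact subset of the interior of $K$. For small $\delta$ we get $\max_K|q|\le e^{n\varepsilon}\max_{K'}|q|$. Now apply the inequality with $E=K$.

(b) Let $\pi_n$ be the Fekete polynomials of $K$. Then $|\pi_n|^{1/n}\to e^{G}\operatorname{cap}K$ uniformly on $\Gamma$, and $\max_K|\pi_n|^{1/n}\to\operatorname{cap}K$. The polynomial $\tilde p$ of degree less than $n$ that interpolates $\tilde u$ at the zeros of $\pi_n$ satisfies Hermite's formula

$$\tilde u(\zeta)-\tilde p(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{\pi_n(\zeta)}{\pi_n(t)}\,\frac{\tilde u(t)}{t-\zeta}\,dt .$$

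On $\Omega_\varepsilon$ this is at most $e^{n\varepsilon+o(n)}\max_\Gamma(|\tilde u|e^{-nG})$. Use (6), replace $p$ by its real part, and let $\varepsilon\to0$. ∎

Put $\|u\|_r^2=\sum e^{2rj}u_j^2/(j+\frac12)$. Applying Lemma 3(b) to circles with radii increasing to $e^r$, we obtain, for fixed $r$ with $e^r>R_0$,

$$D_n(u)\le e^{-nm(r)+o(n)}\|u\|_r .\tag{8}$$

In particular, $D_n(u)\le e^{-ng_0+o(n)}\|u\|$.

## 3. RATE OF DIVERGENCE

The main step shows that a Ritz error of nearly maximal energy must be large in norm.

**Lemma 4:** Let $U\subset H$ be bounded, and suppose that $\sup_UD_n(u)\le e^{-ng+o(n)}$ with $0<g<\infty$.

(a) For $u\in U$, the function $\tilde u$ extends analytically to $\Omega_g$. Also, $\sup_U\|Z_nu\|\le e^{n(g_1-g)+o(n)}$.

(b) For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all large $n$ and all $u\in U$,

$$D_n(u)\ge e^{-n(g+\varepsilon')}\quad\Longrightarrow\quad\|Z_nu\|\ge e^{n(g_1-g-\varepsilon)} .$$

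**Proof:** Let $p_j=u-Z_ju$, with $p_0=0$. Since $\|p_{j+1}-p_j\|_A\le D_j(u)$, Lemma 3(a) and (6) give

$$|\tilde p_{j+1}-\tilde p_j|\le e^{j(G-g)+o(j)}\tag{9}$$

in the whole plane. So $\tilde p_j$ converges locally uniformly in $\Omega_g$. By (6) the limit agrees with $\tilde u$ in the interior of $K$, and hence continues it.

If $g\le g_1$, sum (9) over $j<n$ and use $\|Z_nu\|\le\|u\|+\|p_n\|$. If $g>g_1$, sum over $j\ge n$. In both cases (5) completes the proof of (a).

The same summations give, on every disc $|\zeta|\le R<1$,

$$|\widetilde{Z_nu}|\le e^{n(G-g)+o(n)}.\tag{10}$$

Indeed, where $G\le g-\delta$ we sum over $j\ge n$. Elsewhere we use $|\tilde u|+|\tilde p_n|$, losing at most a factor $e^{n\delta}$, and $\delta>0$ is arbitrary.

To prove (b), choose $R_0<R_1<R<R_2<1$ with $G(R)>g_1-\varepsilon/2$. Take a closed disc $\Delta$ centred at $R$, contained in the annulus $R_1<|\zeta|<R_2$, on which $G\ge g_1-\varepsilon/2$. The function

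$$\psi=\tfrac1n\log|\widetilde{Z_nu}|-G+g$$

is subharmonic in the annulus, and $\psi\le o(1)$ there by (10).

Suppose that $\|Z_nu\|<e^{n(g_1-g-\varepsilon)}$. Then $\psi\le-\varepsilon/2+o(1)$ on $\Delta$, by (5). The harmonic measure of $\partial\Delta$ in the annulus with $\Delta$ removed has a positive lower bound on the part of the circle $|\zeta|=R$ outside $\Delta$. The maximum principle therefore gives $\psi\le-2\varepsilon'+o(1)$ on the whole circle, with $\varepsilon'>0$ independent of $n$ and $u$. By Lemma 3(b),

$$D_n(u)=D_n(Z_nu)\le e^{-n(g+2\varepsilon')+o(n)} .$$

For large $n$ this excludes $D_n(u)\ge e^{-n(g+\varepsilon')}$. ∎

We shall be concerned with functions for which (8) with $r=0$ is sharp, that is,

$$\lim_{n\to\infty}D_n(u)^{1/n}=e^{-g_0}.\tag{11}$$

**Lemma 5:** The function $u(\xi)=|\xi|$ satisfies (11).

**Proof:** Evaluating (4) gives $1-\zeta^2\tilde u=V$, where $V(\zeta)=(1-\zeta^2)\sqrt{1+\zeta^2}$. This function satisfies

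$$\mathcal LV:=(1-\zeta^4)V'+(\zeta+3\zeta^3)V=0 .$$

If (11) fails, then by (8) there is $c>0$ with $D_n(u)\le e^{-n(g_0+c)}$ for infinitely many $n$. For these $n$, put $V_n=1-\zeta^2\tilde p_n$, where $p_n=u-Z_nu$.

By (6) and Cauchy's estimate, $V_n-V$ and its derivative are $O(D_n(u))$ on compact subsets of the interior of $K$. The same therefore holds for the polynomial $\mathcal LV_n$, whose degree is at most $n+4$. By Lemma 3(a), $\mathcal LV_n\to0$ uniformly on $\Omega_{g_0+c/2}$.

Take a path that rises from $iR_0/2$ along the imaginary axis, goes once round a small circle about $i$, and returns. It lies in $\Omega_{g_0+c/2}$. Continuing $V$ along it, we have

$$(V_n/V)'=\frac{\mathcal LV_n}{(1-\zeta^4)V}\to0$$

uniformly. Since $V_n/V\to1$ at the start of the path, the same holds at its end. But $V$ has changed sign and $V_n$ has not, so the limit at the end is $-1$. This is a contradiction. ∎

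Condition (11) is typical. For any $u\in H$, the real $\lambda$ with $D_n(u+\lambda|\xi|)<n^{-2}D_n(|\xi|)$ form a set of diameter at most $2n^{-2}$. By the Borel–Cantelli lemma, $u+\lambda|\xi|$ satisfies (11) for almost every $\lambda$.

**Theorem 1:** Under assumption (2),

$$\lim_{n\to\infty}\eta_n^{1/n}=e^{-2g_0},\qquad \lim_{n\to\infty}\|Z_n\|^{1/n}=e^{g_1-g_0}>1 .$$

**Proof:** Since $\eta_n=\sup_{\|u\|\le1}D_n(u)^2$, the first limit follows from (8) and Lemma 5. For the second, apply Lemma 4 to the unit ball with $g=g_0$, taking $u=|\xi|$ in part (b). ∎

For $u\in H$, let $g(u)\in[g_0,\infty]$ be the supremum of the $g$ for which $\tilde u$ extends analytically to $\Omega_g$.

**Theorem 2:** Under assumption (2), for every $x^*\in H$ the Ritz approximations $x_0\in H_n$ satisfy

$$\limsup_{n\to\infty}\|x^*-x_0\|^{1/n}=e^{g_1-g(x^*)}.$$

If $x^*$ does not agree almost everywhere with an analytic function near the point $\cos\theta\in(-1,1)$, then $g(x^*)\le G(e^{i\theta})<g_1$. The upper limit then exceeds one.

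**Proof:** Write $u=x^*$. Lemma 3(b) on level curves, together with Lemma 4(a), gives Walsh's relation $\limsup D_n(u)^{1/n}=e^{-g(u)}$. The first assertion follows from Lemma 4 with $U=\{u\}$ and $g=g(u)$. If $g(u)=\infty$, use part (a) for every $g$.

Suppose that $g(u)>G(e^{i\theta})$. Then $\tilde u$ is analytic near the closed chord joining $e^{-i\theta}$ to $e^{i\theta}$. Laplace's integral for $L_j$ gives, for $0<\lambda<1$,

$$\sum u_j\lambda^jL_j(\xi)=\frac1\pi\int_0^\pi\tilde u\big(\lambda(\xi+i\sqrt{1-\xi^2}\cos\varphi)\big)\,d\varphi .$$

As $\lambda\to1$, the left side tends to $u$ in $H$. Near $\xi=\cos\theta$, the right side tends uniformly to an analytic function. Finally, $G(e^{i\theta})<g_1$ by Lemma 2. ∎

## 4. EFFECT OF THE GRADIENT STEPS

Put $v_k=Q(x^*-x_k)$. As in [1], the iteration (3) is steepest descent for $W_n$:

$$x^*-x_k=Z_nv_k,\quad d_k=W_nv_{k-1},\quad v_k=v_{k-1}-\tau_kd_k,\quad \tau_k=\frac{\|d_k\|^2}{(W_nd_k,d_k)}.\tag{12}$$

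In particular, $D_n(v_k)$ is nonincreasing and $\tau_k\ge1/\eta_n$. By the Cauchy–Schwarz inequality, $\|d_k\|^4\le(W_nd_k,d_k)\,D_n(v_{k-1})^2$, that is, $\tau_k\|d_k\|^2\le D_n(v_{k-1})^2$. Expanding $\|v_k\|^2$ and summing, we obtain

$$\|v_k\|^2+\sum_{j=1}^k\tau_jD_n(v_{j-1})^2\le\|v_0\|^2\le\|x^*\|^2 .\tag{13}$$

We need an upper bound for the step lengths. It rests on a monotonicity observed by Akaike [15].

**Lemma 6:** If $D_n(v_1)>0$, the iteration does not terminate, and for all $j$,

$$\tau_j\le\frac{\eta_n^2\,\|x^*\|^6}{D_n(v_0)^2\,D_n(v_1)^4}.$$

**Proof:** Put $\beta_j=\|d_{j+1}\|/(\tau_j\|d_j\|)$. From $d_{j+1}=d_j-\tau_jW_nd_j$ and $(d_{j+1},d_j)=0$ we find

$$(d_{j+2},d_j)=\tau_{j+1}\|d_{j+1}\|^2/\tau_j .$$

The Cauchy–Schwarz inequality gives $\beta_{j+1}\ge\beta_j$. As $\beta_1>0$, no residual vanishes. Also,

$$\beta_j^2\|d_j\|^2\le\|W_nd_j\|^2\le\eta_n\|d_j\|^2/\tau_j,$$

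so $\tau_j\le\eta_n/\beta_1^2$. To bound $\beta_1$ from below, use

$$\|d_2\|\ge D_n(v_1)^2/\|x^*\|,\qquad \|d_1\|\le\eta_n^{1/2}D_n(v_0),\qquad \tau_1\le\|x^*\|^2/D_n(v_0)^2 .$$

The first inequality follows from $(d_2,v_1)=D_n(v_1)^2$ and (13), and the last from (13). ∎

Next we show that the search directions at level $n$ are approximated unusually well by polynomials of slightly higher degree.

**Lemma 7:** For each $a>0$ there is $c>0$ such that, with $N=\lceil(1+a)n\rceil$, for all large $n$ and all $v\in H$,

$$D_N(W_nv)\le e^{-(N+n)g_0-3cn}D_n(v).$$

**Proof:** Let $r>0$ be small. For every polynomial $p$, (8) gives

$$|(W_nv,p)|\le D_n(v)D_n(p)\le e^{-nm(-r)+o(n)}D_n(v)\,\|p\|_{-r}.$$

By duality, $\|W_nv\|_r\le e^{-nm(-r)+o(n)}D_n(v)$. A second use of (8) yields

$$D_N(W_nv)\le e^{-Nm(r)-nm(-r)+o(n)}D_n(v).$$

By Lemma 2, $(1+a)m(r)+m(-r)=(2+a)g_0+a\mu r+o(r)$. This exceeds $(2+a)g_0$ for a small fixed $r$. ∎

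**Theorem 3:** Assume (2).

(a) Let $x^*$ satisfy (11), as $2|\xi|$ does. For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $0\le k\le e^{cn}$,

$$e^{n(g_1-g_0-\varepsilon)}\le\|x^*-x_k\|\le e^{n(g_1-g_0+\varepsilon)} .$$

(b) There is $M$, depending only on the kernel, such that for every $x^*\in H$, all large $n$ and all $k\ge e^{Mn}$,

$$\|x^*-x_k\|\le\|Qx^*\|+e^{-n}.$$

The right side tends to zero as $n\to\infty$.

**Proof:** (a) The upper bound follows from (12), (13) and Theorem 1.

For the lower bound, fix $a>0$, take $c$ and $N$ from Lemma 7, and put $T_k=\sum_{j\le k}\tau_j$. We have $v_k=v_0-W_ny$ with $y=\sum_{j\le k}\tau_jv_{j-1}$. By (13) and the Cauchy–Schwarz inequality, $D_n(y)\le T_k^{1/2}\|x^*\|$. Hence

$$D_n(v_k)\ge D_N(v_k)\ge D_N(x^*)-e^{-(N+n)g_0-3cn}\,T_k^{1/2}\|x^*\| .$$

In view of (11), for large $n$,

$$T_k\le e^{2n(g_0+2c)}\quad\Longrightarrow\quad D_n(v_k)\ge\tfrac12D_N(x^*)=e^{-(1+a)ng_0+o(n)}.\tag{14}$$

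Now $T_1\le\|x^*\|^2/D_n(x^*)^2=e^{2ng_0+o(n)}$. So (14) applies to $k=1$ for every $a>0$, and therefore $D_n(v_1)\ge e^{-ng_0-o(n)}$. Lemma 6 and Theorem 1 then give $\tau_j\le e^{2ng_0+o(n)}$, uniformly in $j$. Consequently, for large $n$, (14) applies to all $k\le e^{cn}$.

Take $\varepsilon'$ from Lemma 4(b), with $U$ the ball of radius $\|x^*\|$ and $g=g_0$. Choose $a$ with $ag_0<\varepsilon'$. Applying that lemma to $v_k\in U$ gives the lower bound.

(b) If the iteration has terminated, the error is zero. Otherwise put $u=x^*-x_k$. By (13), $\|u\|_A^2\le\eta_n\|x^*\|^2/k$. By Theorem 1, $\|u\|\le e^{ng_1}$ for large $n$.

Fix $R$ with $\max(R_0,\frac12)<R<1$. By (5) and (6), $|\tilde u|\le C\|u\|$ on $|\zeta|\le R$, and $|\tilde u|\le C\|u\|_A$ on a fixed closed disc in the interior of $K$. The two-constants theorem gives a fixed $\lambda\in(0,1)$ such that

$$\max_{|\zeta|=1/2}|\tilde u|\le C\|u\|_A^\lambda\|u\|^{1-\lambda}.$$

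Cauchy's estimates for $u_0,\dots,u_{n-1}$ yield $\|Pu\|\le C\,2^n\|u\|_A^\lambda\|u\|^{1-\lambda}$. This is at most $e^{-n}$ when $k\ge e^{Mn}$, with $M$ and $n$ large. Finally, $\|Qu\|=\|v_k\|\le\|Qx^*\|$ by (13). ∎

With no correction ($n=0$), inequality (13) shows that the error of steepest descent started at zero never exceeds $\|x^*\|$. The blow-up is thus introduced by the correction space.

## 5. NUMERICAL RESULTS

The exponents are evaluated as follows.

Step 1. Read off $b$ from (2).

Step 2. Solve the first equation in (7) for $g_1$. Its left side decreases from $\infty$ to $0$, so the root is unique.

Step 3. Solve the second equation for $g_0$. Its left side increases from $0$ to $\infty$.

Table 1 lists rounded values obtained from these scalar equations. It does not report runs of the iteration.

Table 1. Exponents for the three examples.

| Example | $b$ | $g_0$ | $g_1$ | $\lim\eta_n^{1/n}$ | $\lim\Vert Z_n\Vert^{1/n}$ |
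|---|---|---|---|---|---|
| 1 | 1/2 | 0.587 | 0.719 | 0.309 | 1.141 |
| 2 | 1/10 | 0.110 | 0.272 | 0.802 | 1.175 |
| 3 | 1 | 1.059 | 1.125 | 0.120 | 1.069 |

**Example 1:** Take the problem of [1], with $\kappa(t)=1/(1+t^2)$, $x^*=2|\xi|$ and $f=Ax^*$. Here $\hat\kappa=\pi e^{-|\omega|}$. For any number of steps $k=e^{o(n)}$, Theorem 3 and its proof give

$$\|x^*-x_k\|_A^{1/n}\to0.556\ldots,\qquad \|x^*-x_k\|^{1/n}\to1.141\ldots$$

The energy error falls geometrically while the $L^2$ error grows geometrically. These limits concern large $n$, and do not conflict with the results reported in [1] for $n=5$.

**Example 2:** Let $\kappa(t)=1/(1+25t^2)$ and $x^*=\operatorname{Re}\,(1-\rho^2-2i\rho\xi)^{-1/2}$, with $0<\rho<1$. This solution is analytic on $[-1,1]$, and its transform is $(1+\rho^2\zeta^2)^{-1}$. Hence $g(x^*)=G(i/\rho)$, which is less than $g_1$ when $\rho$ is near $1$. By Theorem 2, the Ritz approximations are then unbounded although the solution is analytic, as in Runge's example for interpolation.

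**Example 3:** Extend $x^*$ by zero, let $\kappa_0(t)=1/(1+t^2)$, and minimize $\|\kappa_0*(p-x^*)\|_{L^2(\mathbb R)}$ over $p\in H_n$. This is the least-squares method for the downward continuation of a harmonic function. It is also the Ritz method for $\kappa=\kappa_0*\kappa_0$, which has $b=1$. For $x^*=|\xi|$, the error is $(1.068\ldots)^{n+o(n)}$. Thus the divergence found by Seidman [5] occurs for a classical operator and a standard basis.

## 6. CONCLUSION

For kernels satisfying (2), enlarging the polynomial correction space makes the method of [1] exponentially unstable, even with exact data and exact arithmetic. The cause is that the Green function of the figure eight $K$ is not constant on the unit circle, and its oscillation $g_1-g_0$ is the exact exponent. The rate of the initial approximations has been found for every solution. The lower bound for the later iterates has been proved only under (11), a condition that covers the example of [1] and almost every solution on each line parallel to $|\xi|$. Its extension to other nonanalytic solutions, and the exact exponent of the number of steps needed for recovery, remain open.
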